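\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\snr}{\mathrm{SNR}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\bfseries The Capacity of the Ideally Band-Limited Channel with
Poisson Impulse Noise\\ to Within a Constant, and When It Is Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Band-limited impulsive noise has dependent samples, so the finiteness theorems
for memoryless channels do not apply to it. We consider Poisson impulses and
white Gaussian noise observed through an ideal low-pass filter. The impulse
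amplitudes are symmetric, with finite differential entropy and a finite moment
of some order above one. We determine the capacity per sample to within an
additive constant, uniformly over all signal powers, all Gaussian noise levels
and any bounded range of impulse rates.

Take a real channel of bandwidth $W$ with $\lambda$ impulses per second, and let
the Gaussian noise vanish. The capacity grows like $(W-\lambda)\ln\snr$ if
$\lambda<W$, grows like $4W\ln\ln\snr$ if $\lambda=W$, and stays bounded if
$\lambda>W$. Complex and vector channels are covered as well. We also obtain a
necessary and sufficient condition for finite capacity under costs of at least
logarithmic growth, for band-limited white L\'evy noise with a symmetric,
absolutely continuous L\'evy measure and a moment of order above one.
\end{abstract}

\section{Introduction}

Impulsive noise usually enters information theory as a memoryless additive
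noise with a heavy tail. The model is borrowed from the Gaussian case, where the
Nyquist samples of filtered white noise are independent~\cite{shannon}. Physical
models of interference, however, start from a Poisson stream of impulses that
passes through the receiver filter~\cite{middleton}. An impulse arriving between
two sampling instants leaves a trace on every sample. The samples are therefore
dependent, even when they are uncorrelated.

Three lines of work bear on this situation:
\begin{itemize}
\item Fahs and Abou-Faycal~\cite{fahs} proved that a memoryless channel
$Y=f(X)+Z$ has finite and achievable capacity if the cost is super-logarithmic in
$|f|$ and the noise has a bounded density and a super-logarithmic moment, under
some regularity conditions. Optimal inputs and information rates for memoryless
impulsive models are studied in~\cite{fahs2,pighi}.

\item Impulses can be cancelled using redundant Fourier
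coefficients~\cite{wolf}, and a periodic stream of impulses is determined by its
low-pass samples once their rate exceeds its rate of innovation~\cite{vetterli}.
Stability under noise is known for sparse impulses on a lattice~\cite{donoho} and
for well-separated impulses~\cite{candes,moitra}. A Poisson stream is of neither
kind, since it has arbitrarily long and dense clusters.

\item Ghourchian, Amini and Gohari~\cite{ghourchian} computed the quantization
entropy of white L\'evy noise integrated over disjoint intervals, which gives
independent samples. Geiger and Koch~\cite{geiger} studied the information
dimension rate of stationary processes and evaluated it in the Gaussian case.
\end{itemize}

The question of~\cite{fahs} thus remains to be answered for the band-limited
channel itself: when is its capacity finite, and how large is it? We answer both
parts for an ideal low-pass filter and symmetric amplitudes with finite
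differential entropy and a moment of order above one. For a real channel of
bandwidth $W$, with $\lambda$ impulses per second and a signal of the same
strength as the filtered impulses, the result is
\begin{equation}
C=(W-\lambda)^+\ln\snr
+4W\ln\left(1+\min\left\{\ln\snr,\frac{W}{|W-\lambda|}\right\}\right)+O(W)
\quad\text{nats/s}.
\label{eq:intro}
\end{equation}
Here $\snr\geq1$ is the ratio of signal power to Gaussian noise power. The error
is uniform in $\snr$ and in bounded ranges of $\lambda/W$. Without Gaussian
noise, the capacity is finite exactly when $\lambda>W$, although the memoryless
channel with the same noise marginal has finite capacity for every $\lambda>0$.
Theorem~\ref{th:cap} gives the formula for every signal power and for vector
channels.

The first term of~\eqref{eq:intro} is what the parameter count
of~\cite{vetterli} suggests: each impulse takes up two of the $2W$ dimensions
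available per second. That count cannot decide finiteness, because a noise of
full dimension may still have entropy rate $-\infty$. This is what happens at
$\lambda=W$. The second term comes from the fluctuations of the Poisson process.
Each octave of time scales contributes the same number of nats, up to a scale set
by the Gaussian noise or by the distance to the critical rate. Double-logarithmic
growth is familiar from noncoherent fading~\cite{lapidoth}, but here the noise is
purely additive. To our knowledge, no such formula was known for this channel.

The main task is to estimate the differential entropy rate of the noise:
\begin{itemize}
\item[1-] For the lower bound, a queue matches impulses with samples. The Jacobian
of the resulting map is controlled by Cauchy determinants.
\item[2-] For the upper bound, the impulses are described with a precision that
varies in time. The remaining uncertainty is controlled by the strong Szeg\H{o}
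theorem.
\end{itemize}
Jacobian bounds on entropy have been used to find pre-logs of fading channels,
for example in~\cite{dorpinghaus}. The link between logarithmic energy and
fluctuations of point counts, including the infinite energy of the Poisson
process on the line, is known from the theory of log-gases~\cite{leble}. The
passage from entropy to capacity uses the argument of Zamir and
Erez~\cite{zamirerez}.

Section~\ref{sc:ent} states the theorem on the entropy rate.
Section~\ref{sc:cap} derives the capacity formula and the finiteness criterion.
The two entropy bounds are proved in Section~\ref{sc:proofs}.
Section~\ref{sc:ext} treats source coding and singular amplitudes, and
Section~\ref{sc:conc} concludes.

\section{Differential entropy of band-limited impulse noise}
\label{sc:ent}

Time is measured in Nyquist intervals, and $\sinc t=\sin(\pi t)/(\pi t)$. Fix an
integer $r\geq1$ and a number $\rho_0\geq2$. Let $\{t_j\}$ be a Poisson process on
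$\R$ of rate $\rho\in(0,\rho_0]$. Let $\{a_j\}$ be independent and identically
distributed (IID) copies of a vector $a\in\R^r$, and let $\{G_k\}$ be IID standard
Gaussian vectors in $\R^r$. The three families are independent. The noise samples
are
\begin{equation}
Z_k=S_k+\sigma G_k,\qquad S_k=\sum_j a_j\sinc(k-t_j),\qquad k\in\Z.
\label{eq:noise}
\end{equation}
The case $r=1$ is a real channel and $r=2$ is a complex baseband channel. We use
two conditions:
\begin{itemize}
\item[C1-] $a$ and $-a$ have the same law, and $\E|a|^p<\infty$ for some
$p\in(1,2]$.
\item[C2-] $a$ has a density on $\R^r$ and $h(a)>-\infty$.
\end{itemize}
The variance of $a$ may be infinite. Throughout, $|\cdot|$ is the Euclidean norm
(the Frobenius norm for matrices) and $\|U\|_q=(\E|U|^q)^{1/q}$. The letter $K$
denotes finite constants that depend only on $r$, $\rho_0$, $p$ and the law of
$a$. They may change from line to line, and $O(1)$ is a quantity bounded by such
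a constant.

Averaging first over the signs of the amplitudes, and using
$(\sum x_j^2)^{p/2}\leq\sum|x_j|^p$, gives
\begin{equation}
\E\Bigl|\sum_j a_jg(t_j)\Bigr|^p\leq\rho\,\E|a|^p\int|g(t)|^p\,dt.
\label{eq:mom}
\end{equation}
Hence the series in~\eqref{eq:noise} converges in $L^p$, and $\E|S_k|\leq K$. We
also use the standard maximum-entropy bounds for a random vector $U\in\R^r$:
\begin{equation}
h(U)\leq r\ln\E|U|+K,\qquad H(\lfloor U\rfloor)\leq r\ln(1+\E|U|)+K,\qquad
h(U)\leq(r+1)\E\ln(1+|U|)+K.
\label{eq:maxent}
\end{equation}

For $\sigma>0$, write $Z^n=(Z_1,\dots,Z_n)$ and
\[
\bar h(\sigma)=\lim_{n\to\infty}\frac1n h(Z^n)=\inf_n\frac1n h(Z^n).
\]
The limit exists by subadditivity. Define the critical rate, the relative distance
to it, and the logarithmic resolution by
\[
\rho_c=\frac r{r+1},\qquad \delta=1-\frac\rho{\rho_c},\qquad
L=\ln^+\frac1\sigma.
\]
With $1/0=\infty$, let
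\begin{equation}
\Phi(\sigma)=-r\ln^+\sigma+r\delta^+L
+(r+1)\ln\left(1+\min\left\{L,\frac1{|\delta|}\right\}\right).
\label{eq:Phi}
\end{equation}
This function is non-increasing and is $(2r+1)$-Lipschitz in $\ln\sigma$. Its
limit $\Phi(0)$ is $(r+1)\ln(1+1/|\delta|)$ if $\rho>\rho_c$, and $+\infty$
otherwise.

\begin{theorem}
\label{th:ent}
Under C1 and C2, for all $\sigma>0$ and $\rho\in(0,\rho_0]$,
\[
|\bar h(\sigma)+\Phi(\sigma)|\leq K.
\]
The inequality $\bar h(\sigma)\leq-\Phi(\sigma)+K$ needs only C1.
\end{theorem}

The following example shows that neither the marginal law nor the spectrum of the
noise reveals this behavior.

\begin{example}
Let $r=1$, assume C1 and C2, and let $\varphi$ be the characteristic function of
$a$. The characteristic function of $S_0$ is
\[
u\mapsto\exp\Bigl(-\rho\int\bigl(1-\varphi(u\sinc t)\bigr)\,dt\Bigr).
\]
We have $\sup_{|x|\geq1}\varphi(x)<1$, and the set $\{t:|u\sinc t|\geq1\}$ has
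measure of order $|u|$ for large $|u|$. So this function is integrable, and $S_0$
has a bounded continuous density. It also has a finite $p$-th moment, and
therefore meets the noise conditions of~\cite{fahs} for every $\rho>0$. If
$\E a^2<\infty$, the samples are moreover uncorrelated. Nevertheless
$\bar h(\sigma)\to-\infty$ as $\sigma\to0$ whenever $\rho\leq1/2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:ent}]
Adding independent noise does not decrease entropy. Hence $\bar h$ is
non-decreasing in $\rho$, and together with~\eqref{eq:maxent} we get
\begin{equation}
r\ln\sigma\leq\bar h(\sigma)\leq h(Z_1)\leq r\ln^+\sigma+K.
\label{eq:trivial}
\end{equation}
This settles the case $L\leq1$.

Let $L>1$ and $\rho\leq2\rho_c$, so that $|\delta|\leq1$. The upper bound is
Theorem~\ref{th:upper} below. For $|\delta|\geq1/L$, the lower bound is
Theorem~\ref{th:lower}. For $|\delta|<1/L$, decrease $\rho$ until $\delta=1/L$.
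Theorem~\ref{th:lower} then gives $\bar h(\sigma)\geq-r-(r+1)\ln L-K$, as
required.

Finally, if $\rho>2\rho_c$, then $\Phi(\sigma)=-r\ln^+\sigma+O(1)$. The upper
bound follows from~\eqref{eq:trivial}, and the lower bound follows by comparison
with $\rho=2\rho_c$.
\end{proof}

\section{Channel capacity and its finiteness}
\label{sc:cap}

We consider the channel
\begin{equation}
Y_k=f(X_k)+Z_k,
\label{eq:chan}
\end{equation}
where $f$ is a measurable map into $\R^r$ and the noise is independent of the
input. Each codeword satisfies $\sum_{k=1}^n\cC(x_k)\leq nA$ for a measurable cost
$\cC\geq0$, and the decoder observes $Y^n$. The capacity is the supremum of the
rates, in nats per sample, that can be achieved with vanishing average error
probability.

\subsection*{The power-constrained channel}

Let $C(P,\sigma)$ be the capacity when $f(x)=x$, $\cC(x)=|x|^2$ and $A=rP$.

\begin{theorem}
\label{th:cap}
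Under C1 and C2, for all $P>0$, $\sigma\geq0$ and $\rho\in(0,\rho_0]$,
\[
C(P,\sigma)=\Phi(\sigma)-\Phi\bigl(\sqrt{P+\sigma^2}\bigr)+O(1).
\]
Both sides are infinite when $\sigma=0$ and $\rho\leq\rho_c$, and finite
otherwise.
\end{theorem}

\begin{example}
Take $P=1$ and $\snr=\sigma^{-2}\geq1$. A real channel of bandwidth $W$ has $2W$
samples per second, so $\rho=\lambda/(2W)$ and $\delta=1-\lambda/W$. The theorem
becomes~\eqref{eq:intro}. In particular, the capacity without Gaussian noise
diverges like $4W\ln\frac W{\lambda-W}$ as $\lambda$ decreases to $W$.

A complex baseband channel with $B$ complex samples per second has $r=2$. Its
critical rate is $2B/3$ impulses per second, and at that rate its capacity grows
like $3B\ln\ln\snr$.
\end{example}

Achievability follows from the usual threshold decoder.

\begin{lemma}
\label{lm:code}
Let the noise be~\eqref{eq:noise} and let $\{X_k\}$ be IID with
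$\E\,\cC(X_1)<A$. For every $b$ with $I(X^b;Y^b)<\infty$, the capacity
of~\eqref{eq:chan} is at least $I(X^b;Y^b)/b$.
\end{lemma}

\begin{proof}
Let $\imath$ be the information density of $(X^b,Y^b)$ and let $I$ be its mean.
Draw IID codewords of length $mb$, and score each one by the sum of $\imath$ over
its $m$ blocks. The input-output blocks are a stationary function of an IID
sequence, so they are ergodic. Thus, for $\epsilon>0$, the transmitted codeword
scores above $m(I-\epsilon)$ with probability tending to one.

Given the output, the exponential of the score of any other codeword has mean at
most one. That codeword therefore passes the threshold with probability at most
$e^{-m(I-\epsilon)}$. The fraction of codewords violating the cost constraint
tends to zero. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cap}]
Let $\sigma>0$. Lemma~\ref{lm:code}, with Gaussian inputs of variance $P/2$ per
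coordinate and $b\to\infty$, gives
\[
C(P,\sigma)\geq\bar h\bigl(\sqrt{P/2+\sigma^2}\bigr)-\bar h(\sigma).
\]
For the converse we follow~\cite{zamirerez}. Let $X^n$ be uniform on a codebook,
and let $U^n$ be independent Gaussian noise of variance $P$ per coordinate. Then
\[
h(X^n+Z^n)\leq h(X^n+U^n+Z^n)=h(U^n+Z^n)+I(X^n;X^n+U^n+Z^n).
\]
The last term is at most $I(X^n;X^n+U^n)\leq\frac{nr}2\ln2$. Hence
\begin{equation}
I(X^n;Y^n)\leq h(U^n+Z^n)-n\bar h(\sigma)+\tfrac{nr}2\ln2.
\label{eq:conv}
\end{equation}
By Fano's inequality,
$C(P,\sigma)\leq\bar h(\sqrt{P+\sigma^2})-\bar h(\sigma)+\frac r2\ln2$.
Theorem~\ref{th:ent} and the Lipschitz property of $\Phi$ give the result.

For $\sigma=0$, the receiver can add Gaussian noise of any variance, so the lower
bound follows by taking a limit. Mutual information is lower semi-continuous under
weak convergence. Letting $\sigma\to0$ in~\eqref{eq:conv} therefore gives
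\[
I(X^n;X^n+S^n)\leq h\bigl(S^n+\sqrt{2P}\,G^n\bigr)+n\Phi(0)+Kn,
\]
and the upper bound follows as before.
\end{proof}

\subsection*{A necessary and sufficient condition}

We now allow a non-linear $f$, a general cost, and infinitely many impulses per
unit time.
\begin{itemize}
\item \underline{The noise:}
\begin{itemize}
\item[A1-] $Z$ is given by~\eqref{eq:noise} with $\sigma\geq0$, where
$\{(t_j,a_j)\}$ is a Poisson process of intensity $dt\,\nu(da)$. The measure $\nu$
is symmetric and absolutely continuous, and
$\int\min\{|a|^2,|a|^p\}\,\nu(da)<\infty$ for some $p\in(1,2]$.
\end{itemize}
\item \underline{The input:}
\begin{itemize}
\item[A2-] $\ln(1+|f(x)|)\leq\gamma\,(1+\cC(x))$ for some $\gamma<\infty$ and all
$x$.
\item[A3-] $A>\inf\cC$, and for some input $X$ of finite mean cost, $f(X)$ has a
bounded density on $\R^r$.
\end{itemize}
\end{itemize}
Under A1, the impulses with $|a_j|\leq1$ are summed in $L^2$ and the others in
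$L^p$, as in~\eqref{eq:mom}. Thus $\E|Z_1|<\infty$. Conditions A2 and A3 hold for
the functions $f$ and the costs admitted in~\cite{fahs}, at every budget above
the minimum cost.

\begin{theorem}
\label{th:fin}
Under A1 through A3, the capacity of~\eqref{eq:chan} is finite if and only if
\[
\sigma>0\qquad\text{or}\qquad\nu(\R^r)>\frac r{r+1}.
\]
\end{theorem}

For instance, isotropic $\alpha$-stable white noise with $1<\alpha<2$ has
$\nu(\R^r)=\infty$. Its band-limited channel has finite capacity even without a
Gaussian component.

\begin{proof}
Let $\sigma>0$ and let $X^n$ be uniform on a codebook. By~\eqref{eq:maxent} and
A2,
\begin{equation}
I(X^n;Y^n)\leq n(r+1)\bigl(\gamma(1+A)+\E|Z_1|\bigr)+Kn-h(Z^n).
\label{eq:fin}
\end{equation}
Since $h(Z^n)\geq nr\ln\sigma$, the capacity is finite.

Suppose $\nu(\R^r)>\rho_c$. Truncating the height and the support of the density
of $\nu$ gives a symmetric measure $\nu'\leq\nu$ of finite mass greater than
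$\rho_c$. Its normalization satisfies C1 and C2. The noise is the sum of the noise
built from $\nu'$ and an independent process. By Theorem~\ref{th:ent}, $h(Z^n)/n$
is bounded below uniformly in $n$ and in $\sigma\in(0,1]$. Lower semi-continuity
now extends the bound obtained from~\eqref{eq:fin} to $\sigma=0$.

Suppose finally that $\sigma=0$ and $\rho=\nu(\R^r)\leq\rho_c$. The receiver may
add independent impulses, so we can assume $\rho>0$. Then C1 holds. Let the
receiver also add Gaussian noise of standard deviation $\sigma'$, and use IID
copies of the input in A3. At any fixed budget above $\E\,\cC(X)$,
Lemma~\ref{lm:code} and Theorem~\ref{th:ent} give the rate
\[
h(f(X))-\bar h(\sigma')\geq h(f(X))+\Phi(\sigma')-K.
\]
This tends to infinity as $\sigma'\to0$. To meet the budget $A$, use such a code
on a small fixed fraction of the block, and send a letter of cost less than $A$ on
the rest.
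\end{proof}

\section{Proofs of the Theorems}
\label{sc:proofs}

In this section $L=\ln(1/\sigma)>1$ and $|\delta|\leq1$. Limits in $n$ are taken
with $\rho$ and $\sigma$ fixed.

Call $I_k=[k-\frac12,k+\frac12)$ the $k$-th cell, and let $N_k$ be the number of
impulses in it. List the impulses of each cell in random order. Given all the
counts, the impulses are independent. Each has a time uniform on its cell and an
independent amplitude. We put
\begin{equation}
\beta=\operatorname{Var}(N_k/\rho_c)=\rho/\rho_c^2,
\qquad\text{so that}\qquad r\beta=(r+1)(1-\delta).
\label{eq:beta}
\end{equation}

\subsection*{Lower bound on the entropy rate}

\begin{theorem}
\label{th:lower}
If C1 and C2 hold, $L>1$ and $0<|\delta|\leq1$, then
\[
\bar h(\sigma)\geq-r\delta^+L-(r+1)\ln\frac1{|\delta|}-K.
\]
\end{theorem}

A \emph{selection} consists of integers $0\leq m_k\leq N_k$ and
$\varepsilon_k\in\{0,1\}$, equal to zero unless $1\leq k\leq n$. They are
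functions of $(N_k)_{k\in\Z}$, and for some integer $\ell\geq0$ they satisfy
\begin{equation}
m:=\sum_km_k=r\ell,\qquad\sum_k\varepsilon_k=(r+1)\ell.
\label{eq:bal}
\end{equation}
We select the first $m_k$ impulses of cell $k$ and the samples in
$\cR=\{k:\varepsilon_k=1\}$. By~\eqref{eq:bal}, the selected impulses and the
selected samples have the same number of real coordinates.

Color the selected impulses cyclically with $1,\dots,r$, cell by cell and in the
listed order. Let $m_k^c$ be the number of color $c$ in cell $k$, and define the
charges
\[
q_k^c=m_k+m_k^c-\varepsilon_k.
\]
For each color, $\sum_kq_k^c=0$.

\begin{lemma}
\label{lm:sel}
Under C1 and C2, every selection satisfies
\[
h(Z^n)\geq-rL\,\E\bigl[n-|\cR|\bigr]
+\sum_{c=1}^r\E\sum_{k<l}q_k^cq_l^c\ln(l-k)-Kn.
\]
\end{lemma}

\begin{proof}
\emph{Conditioning.} Condition on the counts and on all unselected impulses. This
does not increase entropy. Number the selected impulses $1,\dots,m$. Their
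contribution to $S_k$ is $(-1)^kF(k)$, where
\[
F(z)=\sum_{i=1}^m\frac{b_i}{t_i-z},\qquad b_i=\frac{\sin\pi t_i}\pi\,a_i.
\]
Write $F_\cR=(F(k))_{k\in\cR}$. The samples in $\cR$ have entropy at least
$h(F_\cR)$. Given them, each of the other samples contributes at least
$h(\sigma G_k)\geq-rL$. It remains to bound $h(F_\cR)$, and we may assume
$\ell\geq1$.

\emph{The Jacobian.} The derivative of $F(k)$ with respect to the $c$-th
coordinate of $b_i$ is $\mathbf e_c/(t_i-k)$, where $\mathbf e_c$ is the $c$-th
coordinate vector. Its derivative with respect to $t_i$, at fixed $b_i$, is
$-b_i/(t_i-k)^2$. Hence the Jacobian $\mathcal J$ of the map
$(a_i,t_i)_{i\leq m}\mapsto F_\cR$ satisfies
\[
|\mathcal J|=|\mathcal M(a_1,\dots,a_m)|
\prod_i\Bigl|\frac{\sin\pi t_i}\pi\Bigr|^{r+1},
\]
where $\mathcal M$ is a determinant that depends on the times and is linear in
each $a_i$.

Evaluate $\mathcal M$ at $a_i=\mathbf e_{c(i)}$, where $c(i)$ is the color of
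impulse $i$. After reordering, the matrix has $r$ square diagonal blocks. Block
$c$ has a column $(t_i-k)^{-1}$ for every $i$ and a column $-(t_i-k)^{-2}$ for
every $i$ of color $c$. Put $\kappa_i^c=1+\mathbf 1\{c(i)=c\}$. Cauchy's
determinant formula, with pairs of nodes merged, gives
\begin{equation}
|\mathcal M(\mathbf e_{c(1)},\dots,\mathbf e_{c(m)})|
=\prod_{c=1}^r
\frac{\prod_{i<i'}|t_i-t_{i'}|^{\kappa_i^c\kappa_{i'}^c}\;
\prod_{k<l;\;k,l\in\cR}(l-k)}
{\prod_i\prod_{k\in\cR}|t_i-k|^{\kappa_i^c}}.
\label{eq:cauchy}
\end{equation}

\emph{Averaging over amplitudes.} Let $u$ be a unit vector. Compare the law of $a$
with the density proportional to $|\langle u,x\rangle|^{-1/2}e^{-|x|}$.
Non-negativity of relative entropy gives
\[
h(a)\leq\tfrac12\E\ln|\langle u,a\rangle|+\E|a|+K.
\]
Thus $\E\ln|\langle u,a\rangle|\geq\ln|\langle u,\mathbf e_c\rangle|-K$ for every
vector $u$ and every $c$. Applying this to one amplitude at a time, with the times
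fixed, yields
\[
\E\ln|\mathcal M(a_1,\dots,a_m)|
\geq\ln|\mathcal M(\mathbf e_{c(1)},\dots,\mathbf e_{c(m)})|-Km.
\]
In particular, $\mathcal J\neq0$ almost surely.

\emph{Averaging over times.} Place a charge $\kappa_i^c$ at each $t_i$ and a
charge $-1$ at each $k\in\cR$. The total charge in cell $k$ is $q_k^c$. The
logarithm of the $c$-th factor in~\eqref{eq:cauchy} is the sum, over pairs of
these points $x,x'$, of the product of their charges times $\ln|x-x'|$.

Each point has mean equal to the center of its cell. So if $x\in I_k$, $x'\in I_l$
and $k\neq l$, Taylor's formula gives
\[
\E\ln|x-x'|=\ln|k-l|+O(|k-l|^{-2}).
\]
For neighboring cells this holds because the logarithm is integrable. For the same
reason, pairs within one cell contribute $O(1)$ each, and
$\E\ln|\sin\pi t_i|=O(1)$. Therefore, given the counts,
\begin{equation}
\E\ln|\mathcal J|\geq\sum_c\sum_{k<l}q_k^cq_l^c\ln(l-k)
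-K\sum_{k,l=1}^n\frac{(1+N_k)(1+N_l)}{1+(k-l)^2}.
\label{eq:jac}
\end{equation}

\emph{Injectivity.} Write $F=F_1/F_0$, where $F_0(z)=\prod_i(z-t_i)$ and $F_1$ is
an $\R^r$-valued polynomial of degree less than $m$. When the times are distinct
non-integers, the $(r+1)m$ free coefficients of $(F_0,F_1)$ are local coordinates.
They determine the impulses up to their order.

For a prescribed value $y$ of $F_\cR$, the equations $F_1(k)=y_kF_0(k)$,
$k\in\cR$, are affine in these coefficients. Two different solutions would lie on
a line of solutions, and $\mathcal J$ would vanish at both. Hence the map is
injective on $\{\mathcal J\neq0\}$ once the impulses in each cell are sorted by
time.

Sorting lowers the entropy of the parameters by $\sum_k\ln m_k!\leq\sum_kN_k^2$.
The change of variables formula gives
\[
h(F_\cR)=m\,h(a)-\sum_k\ln m_k!+\E\ln|\mathcal J|.
\]
Insert~\eqref{eq:jac} and average over the counts. All error terms have mean at
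most $Kn$.
\end{proof}

We construct the selection from a queue. Let
$\xi_k=\sgn(\delta)(N_k/\rho_c-1)$. These variables are IID with mean $-|\delta|$
and variance $\beta$. The stationary sequence
$Q_k=\sup_{l\leq k}\sum_{i=l+1}^k\xi_i$ satisfies
\[
Q_k=Q_{k-1}+\xi_k+\eta_k,\qquad\eta_k=\max\{0,-Q_{k-1}-\xi_k\}.
\]

\begin{lemma}
\label{lm:queue}
We have $\E Q_0^2\leq K\delta^{-2}$, $\E\eta_1=|\delta|$, and
$\E(Q_s-Q_0)^2\leq\beta s$ for all $s\geq1$.
\end{lemma}

\begin{proof}
For $0\leq u\leq1$, $\E e^{u\xi_1}\leq1-u|\delta|+Ku^2$. This is at most one for
$u=|\delta|/K$. The maximal inequality for non-negative supermartingales gives
$\Pr\{Q_0>x\}\leq e^{-|\delta|x/K}$, which proves the first claim. The second
follows from stationarity.

Square the identity $Q_1-\eta_1=Q_0+\xi_1$ and use $Q_1\eta_1=0$. This gives
Kingman's bound~\cite{kingman}:
\[
2|\delta|\,\E Q_0=\beta+\delta^2-\E\eta_1^2\leq\beta.
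\]
Finally, $Q_s-Q_0\geq\xi_1+\dots+\xi_s$, and this sum is independent of
$Q_0\geq0$. By stationarity,
\[
\E(Q_s-Q_0)^2=-2\E[Q_0(Q_s-Q_0)]\leq2s|\delta|\,\E Q_0\leq\beta s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The selection.} Put $\tau_k=\eta_1+\dots+\eta_k$ and $\tau_0=0$. For
$1\leq k\leq n$, make the following preliminary choice.
\begin{itemize}
\item If $\delta>0$, then $\eta_k\leq1$. Take $m_k=N_k$ and
$\varepsilon_k=1-\lceil\tau_k\rceil+\lceil\tau_{k-1}\rceil$.
\item If $\delta<0$, then $\rho_c\eta_k\leq N_k$. Take $\varepsilon_k=1$ and
$m_k=N_k-\lceil\rho_c\tau_k\rceil+\lceil\rho_c\tau_{k-1}\rceil$.
\end{itemize}
In both cases
\[
\sum_{i=1}^k(m_i/\rho_c-\varepsilon_i)=\sgn(\delta)(Q_k-Q_0)+O(1).
\]
So~\eqref{eq:bal} can be enforced by dropping at most $\zeta=K(1+Q_0+Q_n)$ further
impulses and samples. We have $\E\zeta^2\leq K\delta^{-2}$, and the resulting
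selection satisfies
\begin{equation}
\E\bigl[n-|\cR|\bigr]\leq\delta^+n+K/|\delta|.
\label{eq:unused}
\end{equation}

Fix a color $c$ and let $D_k=\sum_{i\leq k}q_i^c$. This vanishes unless $0<k<n$.
The coloring is cyclic and $1+1/r=1/\rho_c$. Therefore
\[
D_k=\sgn(\delta)(Q_k-Q_0)+\Delta_k+O(1),\qquad0\leq k\leq n,
\]
where $\Delta$ accounts for the final drops. It has $\Delta_0=0$ and total
variation at most $K\zeta$. It follows that $\E D_k^2\leq K\delta^{-2}$ and that
$\sum_{k=0}^{n-s}(\Delta_{k+s}-\Delta_k)^2\leq Ks\zeta^2$.

Set $\Gamma_n(s)=\frac1n\sum_{k\in\Z}\E(D_{k+s}-D_k)^2$. At most $2s$ of its
non-zero terms have an index outside $[0,n]$. Minkowski's inequality and
Lemma~\ref{lm:queue} give
\begin{equation}
\Gamma_n(s)\leq K\delta^{-2},\qquad
\limsup_{n\to\infty}\Gamma_n(s)\leq\bigl(\sqrt{\beta s}+K\bigr)^2
\leq\beta s+K\sqrt s.
\label{eq:Gamma}
\end{equation}

\emph{The energy.} Let $g(s)=\ln|s|$ for integers $s\neq0$, let $g(0)=0$, and put
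$w_s=2g(s)-g(s+1)-g(s-1)$. Then $w_0=0$, $w_{\pm1}=-\ln2$, and
$w_s=\ln\frac{s^2}{s^2-1}\leq\frac1{s^2-1}$ for $|s|\geq2$. Also
$\sum_{s\in\Z}w_s=0$. Summation by parts in both indices gives
\[
\sum_{k<l}q_k^cq_l^c\ln(l-k)=\frac12\sum_{k,l}w_{k-l}D_kD_l
=-\frac12\sum_{s\geq1}w_s\sum_k(D_{k+s}-D_k)^2.
\]
The contribution of $s=1$ is non-negative. For the other terms, use the second
bound in~\eqref{eq:Gamma} when $s\leq\delta^{-2}$ and the first when
$s>\delta^{-2}$. We obtain
\[
\liminf_{n\to\infty}\frac1n\E\sum_{k<l}q_k^cq_l^c\ln(l-k)
\geq-\frac12\sum_{2\leq s\leq\delta^{-2}}\frac{\beta s+K\sqrt s}{s^2-1}-K
\geq-\beta\ln\frac1{|\delta|}-K.
\]
Sum over the $r$ colors and apply Lemma~\ref{lm:sel} with~\eqref{eq:unused}. The
theorem follows from~\eqref{eq:beta} and $|\delta|\ln(1/|\delta|)\leq1$.
\end{proof}

\subsection*{Upper bound on the entropy rate}

\begin{theorem}
\label{th:upper}
Let C1 hold, $L>1$ and $|\delta|\leq1$. With $\Lambda=\min\{L,1/|\delta|\}$,
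\[
\bar h(\sigma)\leq-r\delta^+L-(r+1)\ln\Lambda+K.
\]
\end{theorem}

Let $n$ be odd, and let $\theta$ range over the frequencies $l/n$ with $l\in\Z$
and $|l|<n/2$. Define $\bd(t)\in\R^n$ by
\[
\bd_k(t)=\frac1n\sum_\theta e^{2\pi i\theta(k-t)}
=\frac{\sin\pi(k-t)}{n\sin(\pi(k-t)/n)}.
\]
The functions $\bd_1,\dots,\bd_n$ are an orthonormal basis, in $L^2[0,n]$, of the
trigonometric polynomials with these frequencies.

We identify vectors $\psi\in\R^n$ with $n$-periodic sequences and write
\begin{gather*}
\hat\psi(\theta)=\frac1{\sqrt n}\sum_{k=1}^n\psi_ke^{-2\pi ik\theta},\qquad
\cE(\psi)=\sum_\theta|\theta|\,|\hat\psi(\theta)|^2,\\
(\nabla\psi)_k=\psi_{k+1}-\psi_k,\qquad
\omega_k=\sum_{s\in\Z}\frac{|\psi_{k+s}-\psi_k|}{1+s^2}.
\end{gather*}
Since $|\nabla\psi|^2=\sum_\theta4\sin^2(\pi\theta)|\hat\psi(\theta)|^2$, the
Cauchy--Schwarz inequality gives $\cE(\psi)\leq|\psi|\,|\nabla\psi|$.

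We need the following form of the strong Szeg\H{o} theorem~\cite[Ch.~6]{simon}.
\begin{quote}
\emph{Let $g$ be a real Lipschitz function on the circle with Fourier coefficients
$g_l$. Let $T_n$ be the $n\times n$ Toeplitz matrix with symbol $e^g$. Then
$\ln\det T_n-ng_0$ is non-decreasing in $n$ and converges to
$\sum_{l\geq1}l|g_l|^2$.}
\end{quote}
In particular, the limit is an upper bound for every $n$.

\begin{lemma}
\label{lm:weight}
There is an absolute constant $K_0$ such that for every $\psi\in[0,L]^n$ there is
a positive definite matrix $\Sigma$ with $\Sigma\succeq\sigma^2I$,
\begin{align}
\tfrac12\ln\det\Sigma&\leq-\sum_k\psi_k+\cE(\psi)+K|\nabla\psi|^2,
\label{eq:det}\\
|\Sigma^{-1/2}\bd(t)|+|\Sigma^{-1/2}\bd'(t)|&\leq Ke^{\psi_k+K_0\omega_k}
\qquad(t\in I_k).
\label{eq:eval}
\end{align}
\end{lemma}

\begin{proof}
Extend $\psi$ to $\R$ by linear interpolation, and put
\[
\Sigma=\int_0^n\bd(t)\bd(t)^{\mathsf T}e^{-2\psi(t)}\,dt.
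\]
Since $\psi\leq L$, we have $\Sigma\succeq\sigma^2I$.

\emph{The determinant.} In the basis of exponentials, $\Sigma$ is the Toeplitz
matrix with symbol $e^{-2\psi}$. The Fourier coefficients of the interpolated
function are $c_l=n^{-1/2}\hat\psi(l/n)\sinc^2(l/n)$, $l\in\Z$. The strong
Szeg\H{o} theorem gives
\[
\tfrac12\ln\det\Sigma\leq-nc_0+\sum_{l\in\Z}|l||c_l|^2
=-\sum_k\psi_k+\sum_\theta|\hat\psi(\theta)|^2
\sum_{s\in\Z}|\theta+s|\sinc^4(\theta+s).
\]
The innermost sum is at most $|\theta|+K\sin^2\pi\theta$. This
proves~\eqref{eq:det}.

\emph{Point evaluations.} Take $v\in\R^n$ with $v^{\mathsf T}\Sigma v=1$ and let
$V(z)=v^{\mathsf T}\bd(z)$. Then $\int_0^nV^2e^{-2\psi}=1$. The function
$e^{i\pi z}V(z)$ is bounded and analytic in the upper half-plane. With the Poisson
kernel $\Pi_y(x)=y/(\pi(x^2+y^2))$, it follows that
\[
\ln|V(x+iy)|\leq\pi y+\int_\R\Pi_y(x-t)\ln|V(t)|\,dt.
\]
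Write $\ln|V|=\psi+\frac12\ln(V^2e^{-2\psi})$, and let $0<y\leq2$ and
$|x-k|\leq2$.

The kernel gives mass at most $K/(1+s^2)$ to $[k+s,k+s+1]$. So the integral of
$\psi$ is at most $\psi_k+K_0\omega_k$. The $n$-periodization of the kernel is at
most $K/y$. So by Jensen's inequality, the integral of the second summand is at
most $\frac12\ln(K/y)$. Since $|V(\bar z)|=|V(z)|$, we conclude that
\[
\ln|V(z)|\leq\psi_k+K_0\omega_k+K+\tfrac12\ln\frac1{|\operatorname{Im}z|}
\qquad\text{on }|z-k|=2.
\]
The last term is integrable over this circle, and $\ln|V|$ is subharmonic. Hence
$|V(z)|\leq Ke^{\psi_k+K_0\omega_k}$ for $|z-k|\leq1$. Cauchy's estimate gives a
bound of the same form for $V'$ on $I_k$. Taking the supremum over $v$
proves~\eqref{eq:eval}.
\end{proof}

The next lemma describes each impulse of cell $k$ with about $\psi_k$ nats per
parameter.

\begin{lemma}
\label{lm:desc}
Assume C1. For all large odd $n$ and every function $\psi\in[0,L]^n$ of
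$(N_1,\dots,N_n)$,
\[
h(Z^n)\leq\E\Bigl[\sum_k\bigl((r+1)N_k-r\bigr)\psi_k+r\cE(\psi)
+K|\nabla\psi|^2+K\sum_kN_k\omega_k\Bigr]+Kn.
\]
\end{lemma}

\begin{proof}
\emph{Periodization.} Regard $S^n$ and $Z^n$ as $n\times r$ matrices. Let
$\Omega=[\frac12,n+\frac12)$ and
$\tilde S=\sum_{t_j\in\Omega}\bd(t_j)a_j^{\mathsf T}$. By~\eqref{eq:mom},
\[
\E|S_k-\tilde S_k|^p\leq
K\int|\sinc(k-t)-\bd_k(t)\mathbf 1_\Omega(t)|^p\,dt.
\]
We have $|\bd_k(t)|\leq\min\{1,1/\operatorname{dist}(k-t,n\Z)\}$, so these
integrals are uniformly bounded.

Fix an integer $T$ and let $T<k\leq n-T$. The range $|k-t|>T$ contributes at most
$KT^{1-p}$. The range $|k-t|\leq T$ contributes $o(1)$ as $n\to\infty$, uniformly
in $k$. Hence $\frac1n\sum_k\E|S_k-\tilde S_k|\to0$. By~\eqref{eq:maxent}, the
integer matrix $\Theta'=\lfloor(S^n-\tilde S)/\sigma\rfloor$ has
$H(\Theta')\leq Kn$ for large $n$.

\emph{Quantization.} Take $\Sigma$ from Lemma~\ref{lm:weight}, and put
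$B_k=\lceil e^{\psi_k+K_0\omega_k}\rceil$. Both depend only on the counts. Let
$\Theta$ record the counts and, for every impulse $(a,t)$ of every cell
$1\leq k\leq n$, the following:
\begin{itemize}
\item the vectors $\lfloor a\rfloor$ and $\lfloor B_ka\rfloor$;
\item which of $B_k\lceil1+|\lfloor a\rfloor|\rceil$ equal subintervals of $I_k$
contains $t$.
\end{itemize}
Given $\lfloor a\rfloor$, the vector $\lfloor B_ka\rfloor$ has $B_k^r$ possible
values. Since $\E|a|\leq K$ and $\psi_k\geq0$,
\begin{equation}
H(\Theta)\leq(r+1)\E\sum_kN_k(\psi_k+K_0\omega_k)+Kn.
\label{eq:Theta}
\end{equation}
By~\eqref{eq:eval}, the matrix $\Sigma^{-1/2}\bd(t)a^{\mathsf T}$ varies by at
most $K$ in norm over all $(a,t)$ with the same record. The impulses remain
independent given $\Theta$, so their conditional variances add. Therefore
\[
\E\bigl|\Sigma^{-1/2}(\tilde S-\E[\tilde S\mid\Theta])\bigr|^2\leq Kn.
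\]

\emph{The remainder.} Let $\Xi=Z^n-\E[\tilde S\mid\Theta]-\sigma\Theta'$. It is
the sum of $\tilde S-\E[\tilde S\mid\Theta]$, the Gaussian noise, and a matrix
with entries in $[0,\sigma)$. As $\Sigma\succeq\sigma^2I$, we get
$\E|\Sigma^{-1/2}\Xi|^2\leq Kn$. The Gaussian entropy bound then gives
$h(\Sigma^{-1/2}\Xi)\leq Kn$. Thus
\[
h(Z^n)\leq H(\Theta,\Theta')+h(\Xi\mid\Theta,\Theta')
\leq H(\Theta)+\frac r2\E\ln\det\Sigma+Kn.
\]
Now apply~\eqref{eq:det} and~\eqref{eq:Theta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\mu_k=(N_k-\rho)/\rho_c$. These variables are IID and centered, with variance
$\beta$ and fourth moment at most $K$. Since $(r+1)N_k-r=r(\mu_k-\delta)$, the main
part of the bound in Lemma~\ref{lm:desc} is $r$ times the mean of
\begin{equation}
-\delta\sum_k\psi_k+\langle\mu,\psi\rangle+\cE(\psi).
\label{eq:obj}
\end{equation}
We minimize the last two terms on each octave of frequencies, and then clip so
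that $0\leq\psi\leq L$.

\emph{The choice of $\psi$.} Let $J$ be the largest positive integer with
$14\cdot2^{J/2}\leq\Lambda$, or $J=0$ if there is none. Then
\begin{equation}
\tfrac12J\ln2\geq\ln\Lambda-K.
\label{eq:J}
\end{equation}
Take $n\geq2^J$. For $1\leq j\leq J$, define $\phi^j\in\R^n$ by
\[
\hat\phi^j(\theta)=-\frac{\hat\mu(\theta)}{2|\theta|}\,
\mathbf 1\{2^{-j-1}<|\theta|\leq2^{-j}\}.
\]
For real coefficients $u_k$, we have $\|\sum_ku_k\mu_k\|_4\leq K|u|$. By
Parseval's identity,
\begin{equation}
\|\phi_k^j\|_4\leq K2^{j/2},\qquad\|(\nabla\phi^j)_k\|_4\leq K2^{-j/2}.
\label{eq:phi}
\end{equation}
Let $M_j=2^{(J+j)/4}$. Define $\chi^j$ so that $\phi_k^j-\chi_k^j$ is the point of
$[-M_j,M_j]$ nearest to $\phi_k^j$. Put $\phi=\sum_j\phi^j$, $\chi=\sum_j\chi^j$
and $M=\sum_jM_j$. Since $\sum_{i\geq0}2^{-i/4}<7$, we have $2M\leq\Lambda$. Choose
\[
\psi_k=\phi_k-\chi_k+
\begin{cases}L-M,&\delta>0,\\ M,&\delta\leq0.\end{cases}
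\]
Then $0\leq\psi_k\leq L$, and
\begin{equation}
-\delta\psi_k\leq-\delta^+L+2M|\delta|\leq-\delta^+L+1.
\label{eq:drift}
\end{equation}

\emph{The regularity terms.} Clipping is $1$-Lipschitz, so~\eqref{eq:phi} gives
\[
\|\psi_{k+s}-\psi_k\|_2\leq K\sum_{j\geq1}\min\{2^{j/2},|s|2^{-j/2}\}
\leq K\sqrt{|s|}.
\]
Hence $\|\omega_k\|_2\leq K$, and
\begin{equation}
\E|\nabla\psi|^2+\E\sum_kN_k\omega_k\leq Kn.
\label{eq:reg}
\end{equation}

\emph{The cost of clipping.} By~\eqref{eq:phi} and Markov's inequality,
$\Pr\{\chi_k^j\neq0\}\leq K2^{j-J}$. Also $|\chi_k^j|\leq|\phi_k^j|$ and
$|(\nabla\chi^j)_k|\leq|(\nabla\phi^j)_k|$. H\"older's inequality gives
\[
\|\chi_k^j\|_2\leq K2^{j/2}2^{(j-J)/4},\qquad
\|(\nabla\chi^j)_k\|_2\leq K2^{-j/2}2^{(j-J)/4}.
\]
Thus $\E\,\cE(\chi^j)\leq Kn2^{(j-J)/2}$. Since $\sqrt\cE$ is a seminorm, summing
over $j$ yields
\begin{equation}
\E\,\cE(\chi)\leq Kn,\qquad\E|\chi|^2\leq Kn2^J.
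\label{eq:chi}
\end{equation}

\emph{The gain.} Let $\mu^{\mathrm{low}}$ be the projection of $\mu$ on the
frequencies $|\theta|\leq2^{-J-1}$. Expanding the square gives the identity
\[
\langle\mu,\phi-\chi\rangle+\cE(\phi-\chi)
=-\sum_{|\theta|>2^{-J-1}}\frac{|\hat\mu(\theta)|^2}{4|\theta|}
-\langle\mu^{\mathrm{low}},\chi\rangle+\cE(\chi).
\]
We have $\E|\hat\mu(\theta)|^2=\beta$, so
$\E|\mu^{\mathrm{low}}|^2\leq Kn2^{-J}$. By~\eqref{eq:chi} and the
Cauchy--Schwarz inequality, the last two terms have mean at most $Kn$. The
constant in $\psi$ affects neither $\cE(\psi)$ nor $\E\langle\mu,\psi\rangle$.
Consequently
\[
\limsup_{n\to\infty}\frac1n\E\bigl[\langle\mu,\psi\rangle+\cE(\psi)\bigr]
\leq-2\beta\int_{2^{-J-1}}^{1/2}\frac{d\theta}{4\theta}+K
\leq-\beta\ln\Lambda+K,
\]
where the last step uses~\eqref{eq:J}.

This bound and~\eqref{eq:drift} control~\eqref{eq:obj}. With~\eqref{eq:reg},
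Lemma~\ref{lm:desc} gives
$\bar h(\sigma)\leq-r\delta^+L-r\beta\ln\Lambda+K$. The theorem follows
from~\eqref{eq:beta} and $|\delta|\ln\Lambda\leq1$.
\end{proof}

\section{Extensions}
\label{sc:ext}

Theorem~\ref{th:ent} also determines how compressible the impulse noise is. Let
$R(\sigma^2)$ be the information rate-distortion function of $\{S_k\}$, in nats per
sample, at mean squared error $\sigma^2$ per real coordinate. Under C1 and C2, for
$0<\sigma\leq1$ and $\rho\leq\rho_0$,
\begin{equation}
R(\sigma^2)=\min\{r,(r+1)\rho\}\,L
-(r+1)\ln\left(1+\min\left\{L,\frac1{|\delta|}\right\}\right)+O(1).
\label{eq:rd}
\end{equation}
To see this, use the additive test channel, as in~\cite{zamirfeder}. The sequence
$Z^n$ is an admissible reconstruction. Given any other admissible reconstruction
$\hat S^n$, take $G^n$ independent of $(S^n,\hat S^n)$. Then
\[
I(S^n;Z^n)\leq I(S^n;\hat S^n)+I(S^n;Z^n\mid\hat S^n)
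\leq I(S^n;\hat S^n)+\tfrac{nr}2\ln2.
\]
Hence $R(\sigma^2)=\bar h(\sigma)+rL+O(1)$, which is~\eqref{eq:rd}.

By~\cite{geiger}, the information dimension rate equals the rate-distortion
dimension. It is therefore $\min\{r,(r+1)\rho\}$. At $\rho=\rho_c$ the noise has
full information dimension, and yet the capacity is infinite.

Condition C2 was used only in the lower bound on the entropy. The last part of the
proof of Theorem~\ref{th:fin} thus applies to every amplitude law satisfying C1,
including discrete ones. For all of them, under A2 and A3, the capacity is infinite
when $\sigma=0$ and $\rho\leq\rho_c$. For singular amplitude laws the true
threshold may be larger, and we do not determine it.

\section{Conclusion}
\label{sc:conc}

For Poisson impulses satisfying C1 and C2 and an ideal low-pass filter, we found
the capacity to within a constant at every signal power and Gaussian noise level,
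uniformly over bounded impulse rates. The amplitude law affects only that constant.
Without Gaussian noise, the capacity is finite exactly when the impulses supply
strictly more real parameters per unit time than the band has dimensions. The same
criterion holds for the L\'evy noises, non-linearities and costs of conditions A1
through A3. At the critical rate, the fluctuations of the arrival process alone
make the capacity unbounded, and it grows double-logarithmically. We have not
evaluated the constant, and we have not treated filters that pass frequencies
outside the band.

\begin{thebibliography}{20}

\bibitem{shannon}
C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE},
vol.~37, no.~1, 1949.

\bibitem{middleton}
D.~Middleton, ``Statistical-physical models of electromagnetic interference,''
\emph{IEEE Trans. Electromagn. Compat.}, vol.~19, no.~3, 1977.

\bibitem{fahs}
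J.~Fahs and I.~Abou-Faycal, ``On the finiteness of the capacity of continuous
channels,'' \emph{IEEE Trans. Commun.}, vol.~64, no.~1, 2016, arXiv:1504.03814.

\bibitem{fahs2}
J.~Fahs and I.~Abou-Faycal, ``On properties of the support of capacity-achieving
distributions for additive noise channel models with input cost constraints,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018, arXiv:1602.00878.

\bibitem{pighi}
R.~Pighi, M.~Franceschini, G.~Ferrari, and R.~Raheli, ``Fundamental performance
limits of communications systems impaired by impulse noise,'' \emph{IEEE Trans.
Commun.}, vol.~57, no.~1, 2009.

\bibitem{wolf}
J.~K. Wolf, ``Redundancy, the discrete Fourier transform, and impulse noise
cancellation,'' \emph{IEEE Trans. Commun.}, vol.~31, no.~3, 1983.

\bibitem{vetterli}
M.~Vetterli, P.~Marziliano, and T.~Blu, ``Sampling signals with finite rate of
innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~50, no.~6, 2002.

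\bibitem{donoho}
D.~L. Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math.
Anal.}, vol.~23, no.~5, 1992.

\bibitem{candes}
E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of
super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, no.~6, 2014.

\bibitem{moitra}
A.~Moitra, ``Super-resolution, extremal functions and the condition number of
Vandermonde matrices,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2015.

\bibitem{ghourchian}
H.~Ghourchian, A.~Amini, and A.~Gohari, ``How compressible are innovation
processes?'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, 2018,
arXiv:1703.09537.

\bibitem{geiger}
B.~C. Geiger and T.~Koch, ``On the information dimension of stochastic
processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~10, 2019,
arXiv:1702.00645.

\bibitem{lapidoth}
A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to
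multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~49, no.~10, 2003.

\bibitem{dorpinghaus}
M.~D\"orpinghaus, G.~Koliander, G.~Durisi, E.~Riegler, and H.~Meyr,
``Oversampling increases the pre-log of noncoherent Rayleigh fading channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014, arXiv:1405.0370.

\bibitem{leble}
T.~Lebl\'e, ``Logarithmic, Coulomb and Riesz energy of point processes,''
\emph{J. Stat. Phys.}, vol.~162, 2016.

\bibitem{zamirerez}
R.~Zamir and U.~Erez, ``A Gaussian input is not too bad,'' \emph{IEEE Trans. Inf.
Theory}, vol.~50, no.~6, 2004.

\bibitem{kingman}
J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika},
vol.~49, 1962.

\bibitem{simon}
B.~Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical
Theory}. American Mathematical Society, 2005.

\bibitem{zamirfeder}
R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice
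quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.

\end{thebibliography}

\end{document}
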